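\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kmpp}{\textsc{k-means++}\xspace}
\newcommand{\filter}{\textsc{LowRankFilter}\xspace}
\newcommand{\locate}{\textsc{LocatePoints}\xspace}

\title{Subquadratic Nearest Neighbors and $k$-means in $\ell_\infty$\\ via Low-Rank Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast seeding algorithms for Euclidean $k$-means avoid the $\Theta(nk)$ distance computations of $k$-means++ by hashing nearby points together. No comparable hashing exists in $\ell_\infty^d$, where the best approximation known for nearest neighbors in truly subquadratic total time has been Indyk's $O(\log\log d)$. We give an algorithm that finds a $3$-approximate nearest neighbor for each of $n$ queries among $n$ points of $\ell_\infty^d$ in time $d^4n^{15/8+o(1)}$, and a $2$-approximate closest pair in the same time. Under the Strong Exponential Time Hypothesis, both factors are optimal for truly subquadratic algorithms. As a consequence, $k$-means in $\ell_\infty^d$ has a constant-factor approximation in time $d^4n^{1+o(1)}k^{7/8}$. The main step is an exact subquadratic algorithm for locating $n$ points among $n$ disjoint high-dimensional boxes.
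\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ given points to their nearest centers. The standard seeding method, \kmpp~\cite{AV07}, evaluates $\Theta(nk)$ distances, which is quadratic when $k$ is large. If distances are available only through an oracle, every constant-factor approximation needs $\Omega(nk)$ of them~\cite{MP04}.

Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson~\cite{CLNSS20} broke this barrier in Euclidean space. They draw candidate centers from three random trees and correct the distribution by rejection sampling, using locality-sensitive hashing to find an approximately nearest center. Later work obtained constant approximation factors in time $n^{1+\varepsilon}$~\cite{DS24,JJLL25}. All of these algorithms depend on partitions of space that tend to keep nearby points together.

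We ask whether the barrier can be broken without such partitions. The natural test case is $\ell_\infty^d$. It contains isometrically every $d$-point metric, the Hausdorff distance over such a metric, and every norm whose unit ball has $d$ facets. For any fixed $\gamma>0$, it contains \emph{every} $n$-point metric with constant distortion once $d\ge n^\gamma$~\cite{Mat96}. Here even the simplest step of a clustering algorithm, assigning points to approximately nearest centers, is poorly understood.

Indyk~\cite{Ind01} gave a near neighbor data structure for $\ell_\infty^d$ with space about $n^{1+\rho}$ and approximation $O(\log_{1+\rho}\log d)$, and one with approximation $3$ and space $n^{O(\log d)}$. Andoni, Croitoru and P\u{a}tra\c{s}cu~\cite{ACP08} proved that his trade-off is optimal for deterministic decision trees. When all $n$ queries are given together and $d=c\log n$, exact answers can be found in time $n^{2-1/O(\log c)}$~\cite{AWY15,Cha17}. The Strong Exponential Time Hypothesis (SETH) rules out truly subquadratic time, meaning $n^{2-\Omega(1)}$, for nearest neighbors with any factor below $3$ and for the closest pair with any factor below $2$~\cite{Ind01,DKL19,KS20}. These reductions stop at $3$ because of the triangle inequality~\cite{Rub18,KS20}, and it was not known whether the hardness stops there too. To our knowledge, no truly subquadratic algorithm was known for \emph{any} constant factor, even when $d=\log^2 n$.

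\paragraph{Our contribution} We show that the quadratic hardness stops exactly where the known reductions do. In particular:
\begin{itemize}
\item We find $3$-approximate nearest neighbors for $n$ queries among $n$ points of $\ell_\infty^d$, and a $2$-approximate closest pair, in time $d^4n^{15/8+o(1)}$ (Theorem~\ref{thm:nn}). Under SETH, this determines the best factor achievable in truly subquadratic time for both problems.
\item We compute an $O(1)$-approximation for $k$-means in $\ell_\infty^d$ in time $d^4n^{1+o(1)}k^{7/8}$, for inputs of polynomial aspect ratio (Theorem~\ref{thm:kmeans}). The approximation factor is an absolute constant.
\item Both results follow from an exact algorithm. Given $n$ points and $n$ axis-parallel boxes in $\R^d$, few pairs of which intersect, it reports which boxes contain which points in time $d^4n^{15/8+o(1)}$ (Theorem~\ref{thm:boxes}). For arbitrary boxes this task contains the Orthogonal Vectors problem, so it needs nearly quadratic time under SETH.
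\end{itemize}

Our method replaces the partition of space by a low-rank matrix, which we call a \emph{filter}. Its rows are the boxes and its columns are the points. It equals $1$ whenever the box contains the point, and its mean square is polynomially small. We build it without knowing which box contains which point. The argument has three steps.\\
-- A threshold on one coordinate exhibits blocks of the matrix in which no box contains a point. We prove that, for disjoint boxes, every matrix whose mean is large relative to its Frobenius norm has a large \emph{singular value} on one of these blocks.\\
-- Starting from the all-ones matrix, we repeatedly subtract such a singular component. This never changes the entries we are looking for, and it produces a filter of rank about $dn^{1/4}$. A linear sketch and one rectangular matrix product then reveal the entries equal to $1$.\\
-- To find nearest neighbors, we surround each data point by a cube that reaches halfway to a small random sample. Few of these cubes intersect. A query either lies in the cube of its nearest neighbor or has a $3$-approximate answer in the sample.

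The new ingredient is the inequality in the first step, together with its use to construct a filter for worst-case inputs. The idea of finding close pairs by signed aggregation and fast matrix multiplication is due to Valiant~\cite{Val15}; see also~\cite{KKK18,ACW16} and the compressed matrix products of Pagh~\cite{Pag13}. The closest pair algorithms in that line obtain their low-rank matrix from a polynomial chosen in advance, whereas we fit ours to the input. The fitting is a relaxed greedy approximation in the sense of Jones~\cite{Jon92}, analyzed by an energy argument as in~\cite{FK99}. The sampling in the third step follows Thorup and Zwick~\cite{TZ05}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.} For $x,y\in\R^d$ let $\dist(x,y)=\max_i|x_i-y_i|$, and let $\dist(x,C)$ be the distance from $x$ to the nearest point of $C$. The $k$-means cost of centers $C\subseteq\R^d$ on a set $P$ is $\sum_{x\in P}\dist(x,C)^2$, and $\OPT$ is its minimum over $|C|\le k$. The aspect ratio of $P$ is its largest pairwise distance divided by its smallest. A \emph{box} is a product of $d$ closed intervals. An \emph{incidence} is a pair $(a,b)$ in which the box $a$ contains the point $b$.

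For a matrix $M$ we write $\|M\|$ for the largest singular value, $\|M\|_F$ for the Frobenius norm, $M[S,Q]$ for the submatrix with rows $S$ and columns $Q$, and $M[S]$ for the rows $S$ with all columns. We use the entrywise inner product $\langle M,M'\rangle$ and the inequality $\|MM'\|_F\le\|M\|\,\|M'\|_F$. The all-ones vector and matrix are $\one$ and $J$.

We count arithmetic operations and comparisons on real numbers, and $\tO$ hides factors polylogarithmic in $n$. We assume $d\le n$, since otherwise brute force meets our time bounds for locating points and finding neighbors. ``With high probability'' means with failure probability at most $n^{-c}$ for any desired constant $c$.

\paragraph{Matrix algorithms.} An $N\times N^{0.29}$ matrix can be multiplied by an $N^{0.29}\times N$ matrix with $N^{2+o(1)}$ operations~\cite{Cop97}. We also use the power method with a random start~\cite{KW92}. Given $M=XY^\top$, where $X$ and $Y$ have at most $n$ rows and $r$ columns, it takes time $\tO(nr)$ and finds, with high probability, unit vectors $u,v$ with $u^\top Mv\ge\|M\|/2$.

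\paragraph{Sketching.} The following is a standard variant of CountSketch~\cite{CCF04}. Appendix~\ref{app:prelim} contains a proof.

\begin{lemma}\label{lem:sketch}
For every $w\ge1$ there is a random matrix $\Sigma$ with $\tO(w)$ rows, $n$ columns and $\tO(1)$ nonzero entries per column, and a decoder that turns $\Sigma x$ into a list of $\tO(w)$ indices in time $\tO(w)$. For each fixed $x\in\R^n$ with $\|x\|_2^2\le w$, with high probability the list contains every index $a$ with $x_a=1$.
\end{lemma}

\section{Splits of Nearly Disjoint Boxes}\label{sec:splits}

In this section and the next, $A$ is a family of at most $n$ boxes, $B$ is a set of $m\le n$ points, and
\[
t=n^{1/8},\qquad h=2d\lceil\log_2(2n)\rceil .
\]
We assume that $A$ is \emph{nearly disjoint}: at most $n^2/t^2=n^{7/4}$ ordered pairs of its boxes intersect, counting the pairs $(a,a)$. Pairwise disjoint boxes satisfy this assumption.

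Two disjoint boxes lie on opposite sides of an axis-parallel hyperplane, and each point is on the wrong side for one of them. We record this as follows. A \emph{split} consists of two sets of boxes $S^-,S^+\subseteq A$ and a partition $B=Q^-\cup Q^+$ such that neither $S^-\times Q^+$ nor $S^+\times Q^-$ contains an incidence. These two products are the \emph{empty blocks} of the split. The split \emph{separates} the pairs in $S^-\times S^+$ and in $S^+\times S^-$. One balanced binary tree per coordinate provides enough splits to separate almost all pairs.

\begin{lemma}\label{lem:splits}
In time $\tO(d^2t^2n)$ we can compute $O(d^2t^2)$ splits such that (i) each box belongs to at most $h$ of their sets $S^-$ and $S^+$, and (ii) at most $3n^2/t^2$ ordered pairs of boxes are separated by none of them.
\end{lemma}

Fix these splits. For a real matrix $M$ with rows $A$ and columns $B$, let $\eta(M)$ be the largest value of $\|M[S,Q]\|$ over their empty blocks $S\times Q$, or $0$ if there is no split. The next lemma is the heart of the paper.

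\begin{lemma}\label{lem:spectral}
Every real matrix $M$ with rows $A$ and columns $B$ satisfies
\[
\|M^\top\one\|_2^2\;\le\;\frac{2n}{t}\,\|M\|_F^2+2n\sqrt h\;\eta(M)\,\|M\|_F .
\]
\end{lemma}

The left side is the sum of the entries of $MM^\top$. An entry of $MM^\top$ is a sum over paths that go from a box to a point and on to a second box. If a split separates the two boxes, every such path uses one of its two empty blocks. The submatrix of $MM^\top$ on $S^-\times S^+$ is therefore a sum of two products, each having an empty block of $M$ as a factor. We can bound the Frobenius norm of such a product using only the largest singular value of that factor. This matters because a large singular value can be removed by a rank-one correction. Both lemmas are proved in Appendix~\ref{app:splits}.

\section{\filter Algorithm}\label{sec:filter}

Algorithm~\ref{alg:filter} maintains a matrix $K=J-Z$, where $Z$ is a sum of rank-one matrices, each supported on an empty block. Consequently $K(a,b)=1$ for every incidence $(a,b)$ at all times. The matrices $K$ and $Z$ are stored only through their rank-one terms.

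\begin{algorithm}[ht]
\caption{\filter}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE Boxes $A$, a set $B$ of $m$ points, and the splits of Lemma~\ref{lem:splits}
\STATE $Z\leftarrow0$. Throughout, $K=J-Z$ and $\sigma=\|K\|_F^2/(nm)$.
\WHILE{$\sigma>16/t$}
  \IF{$\langle K,J\rangle<\sigma nm/2$}
    \STATE $Z\leftarrow(1-\sigma/8)\,Z$
  \ELSE
    \STATE Run the power method on $K[S,Q]$ for every empty block $S\times Q$.
    \STATE Let $u,v$ be the resulting unit vectors, extended by zeros, with the largest $u^\top Kv$.
    \STATE $Z\leftarrow Z+(u^\top Kv)\,uv^\top$
  \ENDIF
\ENDWHILE
\ENSURE $K$, in the factored form $XY^\top$
\end{algorithmic}
\end{algorithm}

Each iteration reduces $\sigma$. If the mean of $K$ is too small, we have subtracted too much, and shrinking $Z$ helps. Otherwise Lemma~\ref{lem:spectral} provides a large singular component to subtract. In both cases $\sigma$ drops by $\Omega(\sigma^3/h)$, so $O(ht^2)$ iterations suffice.

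\begin{lemma}\label{lem:filter}
With high probability, \filter runs in time $\tO(d^4n^{7/4})$ and returns $K=XY^\top$, where $X$ and $Y$ have $\tO(dn^{1/4})$ columns, $K(a,b)=1$ for every incidence $(a,b)$, and $\|K\|_F^2\le16nm/t$.
\end{lemma}

\paragraph{\locate.} At least half of the columns of $K$ have squared norm at most $32n/t$. By Lemma~\ref{lem:sketch}, the incidences in such a column can be read from a sketch of length $\tO(n/t)$. Because $K$ has low rank, fast rectangular multiplication computes all these sketches at a cost of $dn^{o(1)}$ per entry. We then build a new filter for the remaining columns (Algorithm~\ref{alg:locate}).

\begin{algorithm}[ht]
\caption{\locate}\label{alg:locate}
\begin{algorithmic}[1]
\REQUIRE Nearly disjoint boxes $A$, points $B$
\WHILE{$B\neq\emptyset$}
  \STATE Compute the splits for $A$ and $B$, and let $K=XY^\top$ be the output of \filter.
  \STATE Draw $\Sigma$ from Lemma~\ref{lem:sketch} with $w=32n/t$, and compute $\Sigma K=(\Sigma X)Y^\top$.
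  \FOR{each $b\in B$ whose column of $K$ has squared norm at most $w$}
    \STATE Decode column $b$ of $\Sigma K$, and report each listed box that contains $b$.
    \STATE Remove $b$ from $B$.
  \ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:boxes}
Given at most $n$ points and at most $n$ boxes in $\R^d$, of which at most $n^{7/4}$ ordered pairs intersect, with high probability \locate reports exactly the set of incidences in time
\[
\bigl(d\,n^{15/8}+d^4n^{7/4}\bigr)\,n^{o(1)} .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:filter}. As a special case, a DNF formula with $n$ mutually exclusive terms in $d$ variables can be evaluated on $n$ inputs within this time.

\section{Nearest Neighbor and Seeding Algorithms}\label{sec:apps}

Now let $A$ be a set of points and $C\subseteq A$ a small random sample. Surround each $a\in A$ by the open cube of radius $\dist(a,C)/2$. If two of these cubes intersect, one of the two points is closer to the other than it is to $C$. This happens for few pairs, so Theorem~\ref{thm:boxes} applies. All proofs for this section are in Appendix~\ref{app:apps}.

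\begin{lemma}\label{lem:list}
Let $A,B\subseteq\R^d$ have at most $n$ points each. In time $d^4n^{15/8+o(1)}$ we can compute, with high probability, a set $C\subseteq A$ of size $\tO(n^{1/4})$ and the set
\[
L=\{(a,b)\in A\times B:\ \dist(a,b)<\dist(a,C)/2\}.
\]
If $A=B$, then with high probability $|L|\le n^{7/4}$.
\end{lemma}

A pair $(a,b)$ at distance $\delta$ either belongs to $L$, or has a sample point within $2\delta$ of $a$ and hence within $3\delta$ of $b$. This gives the three constants in our main theorem. A \emph{$5$-spanner} is a graph on the points, with edges weighted by distance, whose shortest paths are at most $5$ times the distances between their ends.

\begin{theorem}\label{thm:nn}
In $\ell_\infty^d$, the following can be computed with high probability.
\begin{enumerate}
\item[(i)] Given a set $A$ of $k$ points and $n\ge k$ queries: for each query $b$, a point of $A$ within distance $3\dist(b,A)$ of $b$. The total time is $d^4n^{1+o(1)}k^{7/8}$.
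\item[(ii)] Given a set $A$ of $n$ points: for each $a\in A$, another point of $A$ within distance $2\dist(a,A\setminus\{a\})$ of $a$, and thus a $2$-approximate closest pair. The total time is $d^4n^{15/8+o(1)}$.
\item[(iii)] Given $n$ points: a $5$-spanner with $O(n^{7/4})$ edges, in time $d^4n^{15/8+o(1)}$.
\end{enumerate}
\end{theorem}

The first two factors match the known lower bounds, whose short proof we recall in the appendix.

\begin{proposition}[\cite{Ind01,DKL19,KS20}]\label{prop:hard}
Assume SETH for randomized algorithms and let $\gamma>0$. No algorithm with running time $d^{O(1)}n^{2-\gamma}$ achieves a factor below $3$ in part~(i) with $k=n$, or a factor below $2$ for the closest pair.
\end{proposition}

\paragraph{Seeding.} We use part~(i) inside the successive sampling procedure of Mettu and Plaxton~\cite{MP04}, which attaches the input to $\tO(k)$ representatives at cost $O(\OPT)$. Part~(iii) connects the representatives by a sparse graph. We then choose the centers with the following result.

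\begin{theorem}[{Jiang, Jin, Lou and Lu~\cite[Theorem 1.2]{JJLL25}}]\label{thm:graph}
For the shortest-path metric of a connected weighted undirected graph with $E$ edges and polynomially bounded aspect ratio, an $O(1)$-approximation for $k$-means with centers at vertices can be computed with high probability in time $E^{1+o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:kmeans}
Given $n$ points in $\ell_\infty^d$ with aspect ratio $n^{O(1)}$ and any $k\le n$, with high probability we can compute $k$ centers of cost $O(\OPT)$ in time $d^4n^{1+o(1)}k^{7/8}$.
\end{theorem}

\paragraph{Other metrics.} Divide the $d$ coordinates into blocks and consider the distance $\bigl(\sum_j\|x^{(j)}-y^{(j)}\|_\infty^p\bigr)^{1/p}$, where $x^{(j)}$ is the $j$-th block of $x$. This covers $\ell_p^d$, as well as the $\ell_p$-product of arbitrary finite metrics with $d$ points in total. Scaling the blocks by exponential random variables, as in Andoni's max-stable embedding~\cite{And17}, yields a running time exponent and an approximation factor that are both bounded independently of $p$.

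\begin{corollary}\label{cor:lp}
For every $p\ge1$ and every such distance, $3\cdot80^{1/p}$-approximate nearest neighbors of $n$ queries among $n$ points can be found with high probability in time $d^4n^{1.9+o(1)}$.
\end{corollary}

\section{Conclusions}

Constant-factor nearest neighbors and clustering in $\ell_\infty$ do not require quadratic time, and under SETH the triangle inequality marks the exact threshold for nearest neighbors and for the closest pair. Our algorithms rely on fast rectangular matrix multiplication, and we make no claim about their practical speed. They need the queries in a batch, and they do not improve the known bounds in Euclidean space. It remains open to find the best exponent, to answer single queries with a constant factor in polynomial space and truly sublinear time, and to extend the result to all norms.

\appendix

\section{Proof Omitted from Section~\ref{sec:prelim}}\label{app:prelim}

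\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Write the indices with $\ell=O(\log n)$ bits. Give each index an independent random sign and an independent uniform bucket out of $\lceil16\ell w\rceil$. For each bucket, bit position and bit value, store the signed sum of the entries of $x$ whose index is in that bucket and has that value in that position. The decoder outputs one index per bucket. In each position it chooses the bit value whose sum is larger in absolute value.

Suppose that $x_a=1$, and consider the $2\ell$ sums in the bucket of $a$. The contribution of the other indices to any one of them has second moment at most $\|x\|_2^2/(16\ell w)\le1/(16\ell)$. It therefore has absolute value at least $1/2$ with probability at most $1/(4\ell)$. With probability at least $1/2$, all $2\ell$ contributions are below $1/2$ in absolute value, and then every bit of $a$ is decoded correctly. Stacking $O(\log n)$ independent copies and taking a union bound over $a$ proves the lemma.
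\end{proof}

\section{Proofs Omitted from Section~\ref{sec:splits}}\label{app:splits}

\begin{proof}[Proof of Lemma~\ref{lem:splits}]
Fix a coordinate $i$, and let $[l_a,u_a]$ be the interval of box $a$ in this coordinate. Sort the at most $2n$ endpoints, placing lower endpoints before upper endpoints in case of a tie. Then $u_a$ precedes $l_{a'}$ if and only if $u_a<l_{a'}$. Let $\lambda=\max\{1,n/(dt^2)\}$. Build a binary tree by halving the sorted list recursively, as long as a piece has more than $\lambda$ endpoints. The depth is at most $\lceil\log_2(2n)\rceil$. Unless the root is a leaf, each leaf has at least $\lambda/3$ endpoints, so there are at most $6n/\lambda\le6dt^2$ leaves.

At an internal node, let $S^-$ consist of the boxes whose upper endpoint is in the left child, and $S^+$ of the boxes whose lower endpoint is in the right child. Ignore the node if either set is empty. Otherwise put $\theta=\max_{a\in S^-}u_a$, and note that $\theta<l_{a'}$ for every $a'\in S^+$. With $Q^-=\{b\in B:b_i\le\theta\}$ and $Q^+=B\setminus Q^-$ we obtain a split. Over all coordinates there are $O(d^2t^2)$ splits, and each takes time $O(n)$ to write down after sorting.

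A box belongs to $S^-$ only at ancestors of its upper endpoint, and to $S^+$ only at ancestors of its lower endpoint. This proves (i).

For (ii), consider two disjoint boxes, named so that $u_a<l_{a'}$ in some coordinate. If these endpoints are in different leaves, the split at their lowest common ancestor separates the boxes. For a given box $a$ and coordinate, at most $\lambda-1\le n/(dt^2)$ other endpoints share the leaf of $u_a$. Hence at most $2\cdot nd\cdot n/(dt^2)=2n^2/t^2$ ordered pairs of disjoint boxes are not separated. The intersecting pairs add at most $n^2/t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Write $\eta=\eta(M)$ and $G=MM^\top$, so that $\|M^\top\one\|_2^2=\sum_{a,a'\in A}G(a,a')$. Let $U$ be the set of ordered pairs that no split separates. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:splits}(ii) and $\|G\|_F\le\|M\|_F^2$,
\begin{equation}\label{eq:unsep}
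\sum_{(a,a')\in U}G(a,a')\le\sqrt{|U|}\,\|G\|_F\le\frac{2n}{t}\,\|M\|_F^2 .
\end{equation}

Now consider one split. Since $Q^-$ and $Q^+$ partition the columns,
\[
G[S^-,S^+]=M[S^-,Q^+]\,M[S^+,Q^+]^\top+M[S^-,Q^-]\,M[S^+,Q^-]^\top .
\]
The blocks $S^-\times Q^+$ and $S^+\times Q^-$ are empty blocks, so $\|M[S^-,Q^+]\|\le\eta$ and $\|M[S^+,Q^-]\|\le\eta$. It follows that
\[
\|G[S^-,S^+]\|_F^2\le\bigl(\eta\|M[S^+]\|_F+\eta\|M[S^-]\|_F\bigr)^2\le2\eta^2\bigl(\|M[S^+]\|_F^2+\|M[S^-]\|_F^2\bigr).
\]
Sum this over all splits. By Lemma~\ref{lem:splits}(i), each row of $M$ is counted at most $h$ times on the right. As $G$ is symmetric, we obtain
\[
\sum_{(a,a')\notin U}G(a,a')^2\le2\sum_{\text{splits}}\|G[S^-,S^+]\|_F^2\le4h\eta^2\|M\|_F^2 .
\]
There are at most $n^2$ pairs, so the Cauchy--Schwarz inequality gives $\sum_{(a,a')\notin U}G(a,a')\le2n\sqrt h\,\eta\|M\|_F$. Adding \eqref{eq:unsep} completes the proof.
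\end{proof}

\section{Proofs Omitted from Section~\ref{sec:filter}}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Every term of $Z$ is supported on an empty block, so $K=1$ on all incidences. The bound on $\|K\|_F^2$ is the stopping condition. It remains to bound the number of iterations and their cost. We assume that all calls to the power method succeed, which holds with high probability because the bound below allows only polynomially many calls.

Initially $\sigma\le1$. We claim that an iteration replaces $\sigma$ by a value $\sigma'$ with
\begin{equation}\label{eq:progress}
\sigma'\le\sigma-\frac{\sigma^3}{1024h}.
\end{equation}
In particular, $\sigma\le1$ holds throughout by induction.

Suppose first that $\langle K,J\rangle<\sigma nm/2$. Then $\langle K,Z\rangle=\langle K,J\rangle-\|K\|_F^2\le-\sigma nm/2$, and $\|Z\|_F\le\|J\|_F+\|K\|_F\le2\sqrt{nm}$. The new matrix is $K+(\sigma/8)Z$, so
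\[
\sigma'\le\sigma-2\cdot\frac\sigma8\cdot\frac\sigma2+4\Bigl(\frac\sigma8\Bigr)^2=\sigma-\frac{\sigma^2}{16}.
\]
This implies \eqref{eq:progress}.

Suppose instead that $\langle K,J\rangle\ge\sigma nm/2$. The $m$ entries of $K^\top\one$ sum to $\langle K,J\rangle$, so $\|K^\top\one\|_2^2\ge\sigma^2n^2m/4$. Lemma~\ref{lem:spectral} gives
\[
\frac{\sigma^2n^2m}{4}\le\frac{2n}{t}\cdot\sigma nm+2n\sqrt h\,\eta(K)\sqrt{\sigma nm}.
\]
Since $\sigma>16/t$, the first term on the right is at most $\sigma^2n^2m/8$. Rearranging and squaring yields
\[
\eta(K)^2\ge\frac{\sigma^3nm}{256h}.
\]
The chosen unit vectors satisfy $u^\top Kv\ge\eta(K)/2$, and
\[
\|K-(u^\top Kv)uv^\top\|_F^2=\|K\|_F^2-(u^\top Kv)^2 .
\]
This proves \eqref{eq:progress} in the second case.

If $\sigma'>0$, then \eqref{eq:progress} and $(1-x)^{-2}\ge1+2x$ give $1/\sigma'^2\ge1/\sigma^2+1/(512h)$. The loop continues only while $1/\sigma^2<t^2/256$, so it has at most $2ht^2+1$ iterations. Each adds at most one rank-one term. Thus $X$ and $Y$ always have at most $r=2ht^2+2=\tO(dt^2)$ columns.

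In one iteration, computing $\langle K,J\rangle$ and $\|K\|_F^2=\langle X^\top X,Y^\top Y\rangle$ takes time $O(nr^2)$. For each of the $O(d^2t^2)$ empty blocks we have $K[S,Q]=X[S]\,Y[Q]^\top$, so the power method takes time $\tO(nr)$. The total time is
\[
\tO\bigl(r\cdot(nr^2+d^2t^2nr)\bigr)=\tO(d^4t^6n)=\tO(d^4n^{7/4}).\qedhere
\]
\end{proof}

The filter does not need high precision. Its terms consist of unit vectors and coefficients of size at most $n$. Rounding them to $O(\log n)$ bits after each iteration keeps zero entries zero, so $K$ remains exactly $1$ on the incidences. It also changes $\sigma$ by less than half of the decrease in \eqref{eq:progress}.

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Consider a round with $m$ remaining points. By Lemma~\ref{lem:filter}, the average squared norm of a column of $K$ is at most $16n/t=w/2$. At least half of the points are therefore removed, and there are $O(\log n)$ rounds. The matrix $\Sigma$ is independent of $K$, and $K=1$ on incidences. By Lemma~\ref{lem:sketch} and a union bound, with high probability the list of each removed point includes all boxes that contain it. Every reported pair is tested, so nothing else is reported.

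We turn to the time of one round. Let $r=\tO(dn^{1/4})$ be the number of columns of $X$ and $Y$. The splits and the filter take time $\tO(d^4n^{7/4})$. The squared column norms of $K$ are the diagonal entries of $Y(X^\top X)Y^\top$, and take time $O(nr^2)$. Since $\Sigma$ is sparse, $\Sigma X$ takes time $\tO(nr)$.

It remains to multiply $\Sigma X$, which has $\tO(n^{7/8})$ rows and $r$ columns, by $Y^\top$, which has at most $n$ columns. Put $N=n^{7/8}$, so that $n^{1/4}=N^{2/7}\le N^{0.29}$. Cut the rows and the columns of the product into groups of size $N$, and the inner dimension into groups of size $N^{2/7}$. This gives $\tO(dn^{1/8})$ products, each of which costs $N^{2+o(1)}=n^{7/4+o(1)}$. Their total cost is $dn^{15/8+o(1)}$. Finally, decoding and testing $\tO(w)$ boxes for each point takes time $\tO(ndw)=\tO(dn^{15/8})$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:apps}}\label{app:apps}

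We stop a randomized subroutine if it exceeds its bound on time or output size. It can then err only by missing pairs. When we apply it to a part of the input, we repeat it $O(\log n)$ times, where $n$ is the size of the whole input, and keep the best answers or the union of the spanner edges. Its failure probability is then polynomially small in $n$.

\subsection{Nearest neighbors}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $C$ consist of $\Theta(t^2\log n)$ independent uniform samples from $A$, and compute all values $\dist(a,C)$ directly. For $a\in A$ let
\[
N(a)=\{a'\in A:\dist(a,a')<\dist(a,C)\}.
\]
If $|N(a)|>n/(2t^2)$, then the sample missed the $\lceil n/(2t^2)\rceil$ points of $A$ nearest to $a$, with ties broken in a fixed way. These points make up at least a $1/(2t^2)$ fraction of $A$. Hence, with high probability, $|N(a)|\le n/(2t^2)$ for all $a$.

Give each $a\notin C$ the open cube with center $a$ and radius $\dist(a,C)/2$. If the cubes of $a$ and $a'$ intersect, then
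\[
\dist(a,a')<\tfrac12\bigl(\dist(a,C)+\dist(a',C)\bigr),
\]
so $a'\in N(a)$ or $a\in N(a')$. Thus at most $2\sum_a|N(a)|\le n^2/t^2$ ordered pairs of cubes intersect.

To obtain closed boxes, shrink each side of each cube to the smallest closed interval that contains the same coordinates of points of $B$, and discard the cube if some side contains none. This takes time $\tO(dn)$, preserves the incidences with $B$ and creates no intersection. The incidences are exactly the pairs of $L$, and Theorem~\ref{thm:boxes} lists them. If $A=B$, then $(a,b)\in L$ implies $b\in N(a)$, so $|L|\le n^{7/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nn}]
(i) Divide the queries into $\lceil n/k\rceil$ groups of size at most $k$, and apply Lemma~\ref{lem:list} to $A$ and each group, with $k$ in place of $n$. Answer a query $b$ with the nearest point of $C\cup\{a:(a,b)\in L\}$. The total time is $d^4n^{1+o(1)}k^{7/8}$. Let $a$ be a true nearest neighbor of $b$, at distance $\delta$. If $(a,b)\in L$, the answer is exact. Otherwise $\dist(a,C)\le2\delta$, and so $\dist(b,C)\le3\delta$.

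(ii) Apply Lemma~\ref{lem:list} with $B=A$. Let $H$ be the graph whose edges are the pairs of distinct points in $L$ and in $C\times A$. Answer $a$ with its nearest neighbor in $H$. Let $b$ be the point nearest to $a$, at distance $\delta$. If $a\in C$ or $(a,b)\in L$, then $ab$ is an edge of $H$. Otherwise $a$ is adjacent to a point of $C$, different from $a$, at distance at most $2\delta$.

(iii) The same graph $H$ has $|L|+\tO(n^{5/4})=O(n^{7/4})$ edges. Let $a,b$ be nonadjacent and at distance $\delta$. Then some $c\in C$ has $\dist(a,c)\le2\delta$ and $\dist(c,b)\le3\delta$, so the path through $c$ has length at most $5\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
In Orthogonal Vectors we are given two sets of $n$ vectors in $\{0,1\}^d$ and must decide whether some vector of the first set is orthogonal to some vector of the second. SETH excludes time $d^{O(1)}n^{2-\gamma}$ for this problem~\cite{Wil05}. In the first set replace $1$ by $0$ and $0$ by $2$. In the second replace $1$ by $3$ and $0$ by $1$. Points from different sets are now at distance $1$ if their vectors are orthogonal, and at distance $3$ otherwise. Distinct points from the same set are at distance $2$. Either of the two approximations would therefore find an orthogonal pair if one exists.
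\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Multiply block $j$ of every point by $E_j^{-1/p}$, where the $E_j$ are independent exponential variables of mean $1$. Consider two points with block distances $\delta_j$ and distance $\delta=(\sum_j\delta_j^p)^{1/p}>0$. The variable $\min_jE_j/\delta_j^p$ is exponential with rate $\delta^p$. Hence their $\ell_\infty$ distance $D$ after scaling satisfies $\Pr[D\le z]=\exp(-(\delta/z)^p)$.

Fix a query whose nearest neighbor is at distance $\delta$. If $\delta=0$, Theorem~\ref{thm:nn}(i) finds it after any scaling. Otherwise put $z=\delta\,(40/\ln n)^{1/p}$. After scaling, the nearest neighbor is within $z$ of the query with probability $n^{-1/40}$. A point at distance more than $3\cdot80^{1/p}\delta$ comes within $3z$ with probability at most $n^{-2}$. So with probability at least $n^{-1/40}-1/n$, every $3$-approximate answer for the scaled instance is a $3\cdot80^{1/p}$-approximate answer for the original one. Apply Theorem~\ref{thm:nn}(i) to $O(n^{1/40}\log n)$ independent scalings and keep the best answer to each query. The exponent of $n$ is $15/8+1/40=1.9$.
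\end{proof}

\subsection{Analysis of the seeding algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Let $P$ be the input and $k'=\Theta(k\log n)$, with a large enough constant. Put $P_0=P$ and $n_i=|P_i|$. While $n_i>k'$, draw a set $F_i$ of $k'$ independent uniform samples from $P_i$, and use Theorem~\ref{thm:nn}(i) to find a $3$-approximate nearest neighbor in $F_i$ for each point of $P_i$. For the $\lceil n_i/2\rceil$ points $x$ with the smallest resulting distances, let $\varphi(x)$ be this neighbor. The other points form $P_{i+1}$. When the loop ends, put $\varphi(x)=x$ for the remaining points. The set $F=\varphi(P)$ has at most $\min\{n,O(k\log^2n)\}$ points. Write $e_x=\dist(x,\varphi(x))$.

We first show that $\sum_xe_x^2=O(\OPT)$. Fix an optimal solution, and let $\delta_x$ be the distance from $x$ to its optimal center. For real $s\in(0,n]$, let $\delta(s)$ be the $\lceil s\rceil$-th largest of these distances. This function is nonincreasing and $\int_0^n\delta(s)^2\,ds=\OPT$. Put $\rho_i=\delta(n_i/4)$.

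Fewer than $n_i/4$ points have $\delta_x>\rho_i$. Group the other points of $P_i$ by their optimal center. The groups with fewer than $n_i/(4k)$ points contain at most $n_i/4$ points in total, and with high probability each other group contains a point of $F_i$. So more than half of $P_i$ lies within $2\rho_i$ of $F_i$, and every point assigned in round $i$ has $e_x\le6\rho_i$. Since $n_{i+1}\le n_i/2$, the intervals $(n_i/8,n_i/4]$ are disjoint. Therefore
\[
\sum_{x\in P}e_x^2\le36\sum_in_i\rho_i^2\le288\sum_i\int_{n_i/8}^{n_i/4}\delta(s)^2\,ds\le288\OPT .
\]

Let $H$ be the graph on $P$ that consists of a $5$-spanner of $F$ from Theorem~\ref{thm:nn}(iii) and an edge from $x$ to $\varphi(x)$ whenever these differ. Its edges are weighted by distance. Its shortest-path metric $d_H$ satisfies
\[
\dist(x,y)\le d_H(x,y)\le e_x+5\dist(\varphi(x),\varphi(y))+e_y\le6e_x+6e_y+5\dist(x,y).
\]
In each optimal cluster choose a member $y$ that minimizes $e_y+\delta_y$. Every member $x$ of that cluster has $\dist(x,y)\le\delta_x+\delta_y$, and so $d_H(x,y)\le12(e_x+\delta_x)$. These at most $k$ vertices have cost at most $288\sum_x(e_x^2+\delta_x^2)=O(\OPT)$ in $H$. Theorem~\ref{thm:graph} therefore returns centers of cost $O(\OPT)$ in $H$. As $\dist\le d_H$, their cost in $\ell_\infty^d$ is no larger.

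The $O(\log n)$ sampling rounds take time $d^4n^{1+o(1)}k^{7/8}$. The spanner takes time $d^4|F|^{15/8}n^{o(1)}$, which is within the same bound because $|F|^{15/8}\le n\cdot\tO(k^{7/8})$. The graph $H$ has $O(n+|F|^{7/4})$ edges and polynomially bounded aspect ratio, so the last step is within this bound as well.
\end{proof}

\end{document}
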